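\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\DeclareMathOperator{\WEff}{WEff}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\Prob}{Prob}

\title[Well-posedness along the whole efficient frontier]{Well-posedness of vector optimization problems along the whole efficient frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{vector optimization, well-posedness, variational principle, genericity, Hausdorff dimension}
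\subjclass[2020]{90C29, 49K40, 90C31, 28A78}

\begin{document}

\begin{abstract}
Variational principles for vector optimization usually produce one efficient point. We prove a principle that controls the whole efficient frontier, without convexity or compactness. Consider a lower semicontinuous problem with $m$ objectives on a complete metric space, with nonempty frontier. After a single arbitrarily small Lipschitz perturbation, the frontier points whose $u$-approximate solutions fail to form $s$ clusters of size $u^\beta$ as $u\to0$ have Hausdorff dimension at most $m-1-s(1-\beta)$. There are no such points when this number is negative, and the bound is optimal. In particular every frontier point has between $1$ and $m$ solutions, and almost every one is well-posed with every H\"older exponent less than $1$. We also give a version for smooth perturbations. Finally, for continuous objectives with values in any Banach space ordered by a solid cone, a generic continuous perturbation yields the domination property and well-posedness at every efficient point, provided the decision space is separable. This proviso is necessary.
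\end{abstract}

\maketitle

\section{Introduction}
A scalar minimization problem is well-posed in the sense of Tykhonov when its approximate solutions shrink to a single point. By Ekeland's principle \cite{ek}, every lower semicontinuous function bounded from below on a complete metric space becomes well-posed after a small Lipschitz perturbation. Smooth and generic forms of this fact are due to Borwein and Preiss \cite{bp} and to Deville, Godefroy and Zizler \cite{dgz}.

The solution of a vector problem is a whole frontier, and well-posedness can be required either at one efficient point or globally (see \cite{mmr}). Rocca \cite{rocca} proved that problems which are well-posed at \emph{some} efficient point, in the sense of Dentcheva and Helbig \cite{dh}, are dense under a boundedness assumption and generic under cone-convexity. The vector variational principles of \cite{dh,fqt,kps} also yield one point. These results do not say whether the rest of the frontier is attained, how many solutions lie over it, or how stable they are.

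Several earlier results deal with more than one solution at a time. Lucchetti and Miglierina \cite{lm} studied stability of efficient sets for convex problems in finite dimension. Zaslavski \cite{za1,za2} obtained qualitative generic results on existence and on the set of minimal values, for finitely many nonconvex objectives and the uniform topology. In the parametric principles of \cite{ge,dp,tz2} the perturbation varies with the parameter, so they cannot be applied to the scalarizations of one vector problem. Topalova and Zlateva \cite{tz1} perturb a convergent sequence of functions simultaneously. Closest in spirit to our work is a theorem of Bernard and Contreras \cite{bc}: after a generic potential is added, each member of an $n$-dimensional convex family of Lagrangians on a compact manifold has at most $n+1$ ergodic minimizing measures.

Our purpose is to determine how much well-posedness a single perturbation can give to the entire frontier. The main result, Theorem \ref{main}, concerns $m$ lower semicontinuous objectives on a complete metric space. It gives a small Lipschitz perturbation for which the frontier points whose $u$-approximate solutions fail to form $s$ clusters of size $u^\beta$ have dimension at most
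\[
m-1-s(1-\beta),
\]
for all $s$ and $\beta$ at once. Letting $\beta\to0$ gives a form of Gibbs' phase rule: $s+1$ solutions coexist only in codimension $s$, and never more than $m$ coexist. Taking $s=1$ gives nearly linear error bounds almost everywhere. Letting $s\to\infty$ shows that the solution set has dimension at most $m-1$, however large the decision space is. Theorem \ref{sharp} shows that the formula is optimal. We obtain a similar formula for smooth perturbations, for which we do not claim optimality. The perturbation is built from random shifts on a sequence of scales. The use of exponentially distributed shifts to break ties is borrowed from graph clustering \cite{mpx,mpvx}.

Section \ref{prel} fixes the notation and contains two lemmas. Section \ref{wp} introduces the measures of well-posedness that we use. Section \ref{density} proves the variational principle and its optimality. Section \ref{gen} contains the genericity results, including one for infinitely many objectives in which every efficient point is well-posed.

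\section{Preliminaries}\label{prel}
Throughout, $(X,d)$ is a nonempty complete metric space, with open balls $B(z,r)$. The Banach space $Y\neq\{0\}$ is ordered by a closed convex pointed cone $C$, and $k^0\in\rint C$ is fixed. We write $y\le_C y'$ for $y'-y\in C$.

Let $f:X\to Y$, and let $(X,f)$ denote the problem of minimizing $f$. A point $\bar x$ is \emph{efficient}, $\bar x\in\Eff(X,f)$, if $f(x)\le_C f(\bar x)$ implies $f(x)=f(\bar x)$. It is \emph{weakly efficient}, $\bar x\in\WEff(X,f)$, if $f(\bar x)-f(x)\notin\rint C$ for all $x$. The problem has the \emph{domination property} if for every $x$ there is an efficient $\bar x$ with $f(\bar x)\le_C f(x)$. The level sets of $f$ are
\[
L_f(y)=\{x\in X: f(x)\le_C y\},
\]
and $f$ is \emph{$C$-lsc} if all of them are closed.

\begin{definition}
The function $f$ is \emph{admissible} if it is $C$-lsc and $f(X)+C\neq Y$.
\end{definition}

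The second condition is necessary for any bounded perturbation of $f$ to have a weakly efficient point. It holds if $\Eff(X,f)\ne\emptyset$, and also if some nonzero positive functional is bounded from below on $f(X)$. These are the two cases treated in \cite[Section 4]{rocca}.

We use the scalarizing function (see \cite{gw})
\[
p(y)=\min\{\lambda\in\RR: y\le_C\lambda k^0\}.
\]
It is finite, continuous and sublinear. Moreover $p(y+\lambda k^0)=p(y)+\lambda$, $\{p\le0\}=-C$ and $\{p<0\}=-\rint C$. The formula $|y|=\max\{p(y),p(-y)\}$ defines a continuous norm, for which $p$ is $1$-Lipschitz. If $f$ is admissible, each function $p(f(\cdot)-y)$ is lower semicontinuous, and
\[
v_f(y)=\inf_{x\in X}p(f(x)-y)
\]
is finite and $1$-Lipschitz. Also $f+gk^0$ is admissible for every bounded continuous $g:X\to\RR$.

The \emph{frontier} of $f$ is the boundary of $f(X)+C$, that is
\[
\Fr(f)=\{y\in Y: v_f(y)=0\}.
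\]
For $y\in\Fr(f)$, the set $L_f(y+uk^0)$ consists of the $u$-minimizers of $p(f(\cdot)-y)$. We call the points of $L_f(y)$ the \emph{solutions at $y$}. They are weakly efficient. Conversely, a weakly efficient $x$ is a solution at $f(x)\in\Fr(f)$.

When $\dim Y=m<\infty$ we put $q=m-1$ and fix a hyperplane $H$ with $H\cap C=\{0\}$. Since $p>0$ on $H\setminus\{0\}$, we can identify $H$ with $\RR^q$ so that
\begin{equation}\label{coord}
p(t)\ge\|t\|_\infty\qquad(t\in H).
\end{equation}
The map $t\mapsto t+v_f(t)k^0$ is a bi-Lipschitz bijection of $H$ onto $\Fr(f)$.

Hausdorff dimension is denoted by $\dim_{\mathcal H}$. We recall the mass distribution principle \cite[Chapter 4]{fa}: if a probability measure carried by $E$ gives mass at most $(\diam U)^\gamma$ to every set $U$ of small enough diameter, then $\dim_{\mathcal H}E\ge\gamma$.

We consider two kinds of Banach spaces $\PP$ of perturbations, each with an \emph{order} $\kappa$.
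\begin{itemize}
\item[(L)] $\PP$ is the space of bounded Lipschitz functions on $X$, with norm $\|g\|_\infty+\operatorname{Lip}g$, and $\kappa=1$.
\item[(S)] $X$ is a Banach space, $\kappa\ge1$ is an integer, and $\PP$ is the space of $C^\kappa$ functions with finite norm $\sum_{i=0}^\kappa\|D^ig\|_\infty$. We assume that $\PP$ contains a nonzero function with bounded support. This holds for every $\kappa$ if $X$ is a Hilbert space.
\end{itemize}
In both cases, for $z\in X$ and $0<r\le1$ there is $b_{z,r}\in\PP$ with values in $[0,1]$, equal to $1$ at $z$ and to $0$ outside $B(z,r)$. We fix these functions so that $\operatorname{Lip}b_{z,r}\le1/r$ in case (L). In case (S) we take translates and dilates of one function, so that $\|D^ib_{z,r}\|_\infty=O(r^{-i})$ uniformly in $z$.

\begin{lemma}\label{soft}
Let $0<\delta\le M$, $0<r\le1$, $z_1,\dots,z_N\in X$ and $a_1,\dots,a_N\in[0,M]$. Set
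\[
\psi=\min\Big\{0,\ \min_i\big[M(1-b_{z_i,r})-a_i\big]\Big\}.
\]
There is $g\in\PP$ with $\|g-\psi\|_\infty\le\delta$ and
\[
\|g\|_\PP\le cMr^{-\kappa}\big(M\delta^{-1}\log(N+2)\big)^{\kappa-1},
\]
where $c$ depends only on $\PP$.
\end{lemma}

\begin{proof}
In case (L) take $g=\psi$. In case (S) put $\sigma=\delta/\log(N+2)\le M$ and
\[
S(w)=-\sigma\log\sum_{i=0}^Ne^{-w_i/\sigma}\qquad(w\in\RR^{N+1}).
\]
Then $\min_iw_i-\delta\le S(w)\le\min_iw_i$. Consider the $l$-th derivative of $S$ in directions of maximum norm at most $1$. Up to sign, it is $\sigma^{1-l}$ times the joint cumulant of these directions under the probability weights proportional to $e^{-w_i/\sigma}$. It is therefore bounded by $c_l\sigma^{1-l}$, independently of $N$. Let $g=S(w_0,\dots,w_N)$ with $w_0=0$ and $w_i=M(1-b_{z_i,r})-a_i$. Then $\|g\|_\infty\le2M$, and the chain rule gives $\|D^lg\|_\infty\le c_l'M(M/\sigma)^{l-1}r^{-l}$ for $1\le l\le\kappa$.
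\end{proof}

The next lemma comes from \cite{mpx,mpvx}. We include its short proof.

\begin{lemma}\label{iso}
Let $Z_1,\dots,Z_N$ be independent exponential random variables with mean $1$, let $c_i\in\RR$, $s\ge1$ and $\theta>0$. The probability that at least $s+1$ of the numbers $W_i=c_i+Z_i$ lie within $\theta$ of their maximum is at most $\theta^s$.
\end{lemma}

\begin{proof}
We may assume $N>s$. On $(w,\infty)$ the density of $W_i$ is at most $\Prob(W_i>w)$, so
\[
\Prob(w<W_i\le w+\theta)\le\theta\Prob(W_i>w).
\]
Fix a set $I$ of $s$ indices, condition on the $W_i$ with $i\notin I$, and let $w$ be their maximum. By independence, the probability that $I$ indexes the $s$ largest numbers and the event in question occurs is at most $\theta^s$ times the probability that $I$ indexes the $s$ largest numbers. Now sum over $I$.
\end{proof}

\section{Well-posedness at a point and along the frontier}\label{wp}

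\begin{definition}[\cite{dh}]
Problem $(X,f)$ is \emph{DH-well-posed} (DH-wp) at $\bar x\in\Eff(X,f)$ if $\diam L_f(f(\bar x)+uc)\to0$ as $u\downarrow0$, for every $c\in C$.
\end{definition}

Since $c\le_Cp(c)k^0$, it is enough to check $c=k^0$. To allow for several solutions, define for $A\subseteq X$ and an integer $s\ge1$
\[
\diam_sA=\sup\Big\{\min_{i\ne j}d(x_i,x_j): x_0,\dots,x_s\in A\Big\}.
\]
Thus $\diam_1=\diam$. If $\diam_sA<r$, then $A$ is covered by $s$ balls of radius $r$.

\begin{definition}
For admissible $f$, $s\ge1$ and $\beta>0$, the \emph{exceptional set} $E_{s,\beta}(f)$ consists of those $y\in\Fr(f)$ for which
\[
\diam_sL_f(y+uk^0)>u^\beta\quad\text{for arbitrarily small }u>0.
\]
\end{definition}

For an efficient $\bar x$, the condition $f(\bar x)\notin E_{1,\beta}(f)$ is DH-well-posedness with a H\"older rate.

\begin{proposition}\label{basic}
Let $f$ be admissible, and suppose that $\diam_nL_f(y+uk^0)\to0$ as $u\downarrow0$ for every $y\in\Fr(f)$. Then:
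\begin{itemize}
\item[1.] at every $y\in\Fr(f)$ there are between $1$ and $n$ solutions, and every minimizing sequence of $p(f(\cdot)-y)$ has a subsequence converging to one of them;
\item[2.] problem $(X,f)$ has the domination property;
\item[3.] if $\bar x$ is the only solution at some $y\in\Fr(f)$, then $\bar x$ is efficient and $(X,f)$ is DH-wp at $\bar x$.
\end{itemize}
\end{proposition}

\begin{proof}
1. A minimizing sequence is totally bounded, so it has a convergent subsequence. The limit is a solution by lower semicontinuity. Since $\diam_nL_f(y)=0$, there are at most $n$ solutions.

2. Given $x$, let $y=f(x)+v_f(f(x))k^0$. Then $y\in\Fr(f)$ and $y\le_Cf(x)$. A point of $L_f(y)$ whose value is minimal in the finite set $f(L_f(y))$ is efficient.

3. We have $L_f(f(\bar x)+uk^0)\subseteq L_f(y+uk^0)$. The latter set is $\{\bar x\}$ for $u=0$, and its diameter tends to $0$ with $u$ by part 1.
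\end{proof}

With $m$ objectives, Lipschitz perturbations cannot in general reduce the number of solutions below $m$.

\begin{example}\label{ex}
Let $\dim Y=m\ge2$, and let $X=[-1,1]^q\times\{0,\dots,q\}$ with the maximum metric. Put $f(t,0)=t$ and $f(t,i)=t+\frac14t_ik^0$ for $i\ge1$. Let $\|g\|_\infty+\operatorname{Lip}g\le\frac18$ and $h=f+gk^0$. By Brouwer's theorem there is $t$ with $t_i=4(g(t,0)-g(t,i))$ for $1\le i\le q$. The $m$ points $(t,i)$ then have the same value $y$ under $h$. By \eqref{coord}, $p(h(t',i)-y)\ge\frac12\|t'-t\|_\infty$ for all $t'$. So all $m$ points are efficient, and $(X,h)$ is DH-wp at none of them.
\end{example}

\section{Density of problems well-posed along the frontier}\label{density}
In this section $\dim Y=m<\infty$.

\subsection{The variational principle}

\begin{theorem}\label{main}
Let $f:X\to Y$ be admissible, let $\PP$ be as in {\rm(L)} or {\rm(S)}, and let $\varepsilon>0$. There is $g\in\PP$ with $\|g\|_\PP<\varepsilon$ such that $h=f+gk^0$ has the following properties for all integers $s\ge1$ and all $0<\beta<1/\kappa$. Put
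\[
D(s,\beta)=m-1-s(1-\kappa\beta).
\]
\begin{itemize}
\item[1.] If $D(s,\beta)\ge0$, then $\dim_{\mathcal H}E_{s,\beta}(h)\le D(s,\beta)$.
\item[2.] If $D(s,\beta)<0$, then $E_{s,\beta}(h)=\emptyset$. Moreover, for every bounded $Q\subseteq\Fr(h)$ there is $u_0>0$ such that
\[
\diam_sL_h(y+uk^0)\le u^\beta\qquad(y\in Q,\ 0<u\le u_0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $t\in H$ put $F_t(x)=p(f(x)-t)$. For bounded continuous $g$ put
\[
A_g(t,u)=\{x: F_t(x)+g(x)\le\inf(F_t+g)+u\}.
\]
If $h=f+gk^0$ and $y=t+v_h(t)k^0$, then $A_g(t,u)=L_h(y+uk^0)$. We may therefore work with $t$ instead of $y$. Since $\|F_t-F_{t'}\|_\infty\le|t-t'|$,
\begin{equation}\label{incl}
A_g(t,u)\subseteq A_{g'}\big(t',\,u+2|t-t'|+2\|g-g'\|_\infty\big).
\end{equation}

\emph{Step 1: a random perturbation.} Let
\[
\eta_j=2^{-j^2},\qquad M_j=j^3\eta_j,\qquad r_j=2^{4j}\eta_j^{1/\kappa},\qquad\theta_j=9M_{j+1}/\eta_j .
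\]
All four sequences tend to $0$. Let $\mathcal N_j$ be an $\eta_j$-net of $\{t\in H:|t|\le j\}$ with $N_j\le(3j/\eta_j)^q$ points. We use only indices $j\ge J$, where $J$ is large and depends only on $m$, $\PP$ and $\varepsilon$. Let $Z_{j,\tau}$, for $j\ge J$ and $\tau\in\mathcal N_j$, be independent exponential variables with mean $1$.

Suppose $g_J,\dots,g_{j-1}$ are defined, and put $F^j_t=F_t+g_J+\dots+g_{j-1}$. For each $\tau\in\mathcal N_j$ choose an $\eta_j$-minimizer $z_{j,\tau}$ of $F_\tau^j$, and write $b_{j,\tau}=b_{z_{j,\tau},r_j}$. Set
\[
a_{j,\tau}=\min\{\eta_j(4+Z_{j,\tau}),M_j\},\qquad
\psi_j=\min\Big\{0,\ \min_{\tau}\big[M_j(1-b_{j,\tau})-a_{j,\tau}\big]\Big\}.
\]
Round each $a_{j,\tau}$ down to a multiple of $\eta_{j+1}$. Let $g_j$ be given by Lemma \ref{soft} for the rounded numbers and $\delta=\eta_{j+1}$. All choices are made as functions of the rounded numbers obtained so far. These have finitely many possible values at each stage, so the construction is measurable.

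For large $j$ we have $M_j\eta_{j+1}^{-1}\log(N_j+2)\le2^{3j}$. Hence
\[
\|g_j\|_\PP\le cj^32^{-4j\kappa}2^{3j(\kappa-1)}\le2^{-j},\qquad
\|g_j-\psi_j\|_\infty\le2\eta_{j+1},\qquad\|g_j\|_\infty\le2M_j .
\]
For large $J$, the sum $g=\sum_{j\ge J}g_j$ therefore satisfies $\|g\|_\PP<\varepsilon$ and
\begin{equation}\label{tail}
\|(F_t+g)-(F^j_t+\psi_j)\|_\infty\le2\eta_{j+1}+2\sum_{i>j}M_i\le4M_{j+1}.
\end{equation}
Since $\sum_jN_je^{4-j^3}<\infty$, almost surely
\begin{equation}\label{notrunc}
a_{j,\tau}=\eta_j(4+Z_{j,\tau})\quad\text{for all }\tau\in\mathcal N_j
\end{equation}
holds for all large $j$.

\emph{Step 2: distant approximate solutions force a tie.} Put
\[
V_{j,\tau}(t)=\inf_X\big[F_t^j+M_j(1-b_{j,\tau})\big].
\]
These numbers depend only on the stages before $j$. Let $\mathcal T_j(t,s)$ be the event that at least $s+1$ of the numbers $Z_{j,\tau}-V_{j,\tau}(t)/\eta_j$, $\tau\in\mathcal N_j$, lie within $\theta_j$ of their maximum. By Lemma \ref{iso},
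\begin{equation}\label{cond}
\Prob\big(\mathcal T_j(t,s)\ \big|\ Z_{i,\tau},\ i<j\big)\le\theta_j^s.
\end{equation}
We claim that if $|t|\le j$ and \eqref{notrunc} holds, then
\begin{equation}\label{claim}
\diam_sA_g(t,M_{j+1})>2r_j\quad\Longrightarrow\quad\mathcal T_j(t,s)\text{ occurs.}
\end{equation}

Take $\tau\in\mathcal N_j$ with $|t-\tau|\le\eta_j$. Then $V_{j,\tau}(t)\le F^j_t(z_{j,\tau})\le\inf F^j_t+3\eta_j$, while $a_{j,\tau}\ge4\eta_j$. Consequently
\[
\mu:=\inf(F_t^j+\psi_j)=\min_\tau\big[V_{j,\tau}(t)-a_{j,\tau}\big]\le\inf F_t^j-\eta_j .
\]
Let $x\in A_g(t,M_{j+1})$. By \eqref{tail} and $\theta_j<1$,
\[
F^j_t(x)+\psi_j(x)\le\mu+9M_{j+1}<\inf F_t^j .
\]
Hence $\psi_j(x)<0$, and $\psi_j(x)=M_j(1-b_{j,\tau}(x))-a_{j,\tau}$ for some $\tau=\tau(x)$. As $a_{j,\tau}\le M_j$, we get $b_{j,\tau}(x)>0$. Thus
\[
d(x,z_{j,\tau})<r_j,\qquad V_{j,\tau}(t)-a_{j,\tau}\le\mu+9M_{j+1}.
\]
Points at distance greater than $2r_j$ have different indices $\tau(x)$. So under the hypothesis of \eqref{claim} the last inequality holds for $s+1$ indices. Dividing it by $\eta_j$ and using \eqref{notrunc} proves the claim.

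\emph{Step 3: ties rarely persist over many scales.} Fix $s$ and $\alpha\in(0,1)$. For $n$ with $j_n:=\lceil\sqrt\alpha\,n\rceil\ge J$, call $t\in\mathcal N_{n+1}$ \emph{bad} if $\mathcal T_j(t,s)$ occurs for all $j_n\le j\le n$. By \eqref{cond} and successive conditioning, a given $t$ is bad with probability at most
\[
\prod_{j=j_n}^n\theta_j^s\le\big(9(n+1)^3\big)^{sn}\Big(\frac{\eta_{n+1}}{\eta_{j_n}}\Big)^s\le2^{-s(1-\alpha)n^2+O(n\log n)}.
\]
The number $K_n(s,\alpha)$ of bad points thus has expectation at most $2^{(q-s(1-\alpha))n^2+O(n\log n)}$. It follows that almost surely
\begin{equation}\label{sum}
\sum_nK_n(s,\alpha)\,\eta_{n+1}^\gamma<\infty
\end{equation}
for all $s$, all rational $\alpha\in(0,1)$ and all rational $\gamma>q-s(1-\alpha)$. Fix an outcome for which this is true and for which \eqref{notrunc} holds for all large $j$. This determines $g$.

\emph{Step 4: conclusion.} Fix $s$, $\beta$, a rational $\alpha\in(\kappa\beta,1)$ and $R>0$. Suppose that
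\begin{equation}\label{viol}
|t|\le R,\qquad\eta_{n+2}<u\le\eta_{n+1},\qquad\diam_sA_g(t,u)>u^\beta .
\end{equation}
Let $n$ be large, independently of $t$ and $u$, and choose $t'\in\mathcal N_{n+1}$ with $|t-t'|\le\eta_{n+1}$. For $j_n\le j\le n$ we have $|t'|\le j$, and by \eqref{incl}
\[
A_g(t,u)\subseteq A_g(t',3\eta_{n+1})\subseteq A_g(t',M_{j+1}).
\]
Since $\alpha>\kappa\beta$, we also have
\[
2r_j\le2^{1+4n-\alpha n^2/\kappa}\le\eta_{n+2}^\beta<u^\beta .
\]
By \eqref{claim}, $t'$ is bad.

If $D(s,\beta)<0$, choose $\alpha$ with $q-s(1-\alpha)<0$. Then \eqref{sum} with $\gamma=0$ shows that there are no bad points for large $n$. So \eqref{viol} is impossible for small $u$, which is part 2.

Suppose $D(s,\beta)\ge0$. Every $t$ with $|t|\le R$ that corresponds to a point of $E_{s,\beta}(h)$ lies within $\eta_{n+1}$ of a bad point of $\mathcal N_{n+1}$ for infinitely many $n$. By \eqref{sum}, these $t$ form a set of zero $\gamma$-dimensional Hausdorff measure for each rational $\gamma>q-s(1-\alpha)$. Letting $R\to\infty$ and $\alpha\downarrow\kappa\beta$ gives part 1.
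\end{proof}

\begin{corollary}\label{cor}
The function $h$ of Theorem \ref{main} has the following properties.
\begin{itemize}
\item[1.] Problem $(X,h)$ has the domination property, and there are between $1$ and $m$ solutions at every point of $\Fr(h)$.
\item[2.] For $1\le s\le m-1$, the frontier points with more than $s$ solutions have Hausdorff dimension at most $m-1-s$. In particular, for $m\ge2$, the problem is DH-wp at every efficient point whose value lies outside a set of dimension at most $m-2$.
\item[3.] At $\mathcal H^{m-1}$-almost every $y\in\Fr(h)$ there is a unique solution $x_y$, and for every $0<\beta<1/\kappa$
\[
d(x,x_y)\le p(h(x)-y)^\beta\quad\text{whenever }p(h(x)-y)\text{ is small enough.}
\]
\item[4.] $\dim_{\mathcal H}\WEff(X,h)\le\kappa(m-1)$.
\end{itemize}
In case {\rm(L)}, $g$ can be chosen so that in addition
\begin{equation}\label{eb}
\min\{1,\dist(x,\WEff(X,h))\}\le4\varepsilon^{-1}|v_h(h(x))|\qquad(x\in X).
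\end{equation}
\end{corollary}

\begin{proof}
Since $D(m,\beta)<0$ for $\beta<1/(\kappa m)$, Proposition \ref{basic} applies with $n=m$ and gives part 1. A point with more than $s$ solutions lies in $E_{s,\beta}(h)$ for every $\beta>0$. Together with Proposition \ref{basic}, this gives part 2. For part 3, remove the null sets $E_{1,\beta}(h)$ with rational $\beta<1/\kappa$.

For part 4, fix $\beta<1/\kappa$ and choose $s$ with $D(s,\beta)<0$. A bounded $Q\subseteq\Fr(h)$ has a $u$-net of $O(u^{-q})$ points, and $L_h(y')\subseteq L_h(y+uk^0)$ if $|y-y'|\le u$. So the solutions at points of $Q$ are covered by $O(u^{-q})$ balls of radius $2u^\beta$, and have dimension at most $q/\beta$.

Finally, apply the theorem with $\varepsilon/2$, put $S=\WEff(X,h)$, and add $\frac\varepsilon4\min\{1,\dist(\cdot,S)\}$ to $g$. Every frontier point has a solution in $S$, so $v_h$ and the weakly efficient set do not change. The level sets can only shrink, so the conclusions of the theorem persist, and \eqref{eb} holds.
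\end{proof}

\subsection{Optimality of the exponents}
The next result shows that the dimension bound cannot be lowered in case (L), even for $X=\RR^2$. It also shows that for $s\ge m$ the threshold $\beta=1-(m-1)/s$ in part 2 of Theorem \ref{main} cannot be raised. We do not decide whether the exceptional set can be made empty at the threshold itself.

\begin{theorem}\label{sharp}
Let $s\ge1$, $0<\beta<1$ and $0<\gamma<m-1-s(1-\beta)$. There is a bounded $C$-lsc function $f:\RR^2\to Y$ such that
\[
\dim_{\mathcal H}E_{s,\beta}(f+gk^0)\ge\gamma
\]
for every $g:\RR^2\to\RR$ with $\|g\|_\infty\le1$ and $\operatorname{Lip}g\le1$.
\end{theorem}

\begin{proof}
Near each point of a Cantor set we place $s$ competitors on each of a sequence of scales. Their heights vary so that, whatever $g$ is, near ties occur at many points.

\emph{Step 1: parameters.} Choose $\sigma\in(1-\beta,1)$ with $q-s\sigma>\gamma$. Then choose an integer $b\ge2$ so large that $\chi=\log b/\log(b+1)$ satisfies $\chi\sigma>1-\beta$ and $\chi(q-s\sigma)>\gamma$. Let $\rho=1/(b+1)$. With a large integer $J$, put
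\[
\Lambda_j=(j+J)!,\quad n_j=\lceil\sigma\Lambda_j\rceil,\quad u_j=\tfrac12\rho^{\Lambda_j+2},\quad R_j=\tfrac12u_jb^{n_j},\quad r_j=\frac{R_j}{2s}.
\]
Up to constant factors $r_j$ equals $\rho^{(1-\chi\sigma)\Lambda_j}$, and $0<1-\chi\sigma<\beta$. So $r_j\to0$, and for large $J$ and all $j\ge1$,
\begin{equation}\label{par}
r_j>(3u_j)^\beta,\qquad sr_{j+1}<r_j,\qquad R_j\ge4u_j .
\end{equation}

\emph{Step 2: the function $f$.} Let $\Omega$ be the compact space of sequences $\omega=(\omega_l)_{l\ge1}$ with $\omega_l\in\{0,\dots,b-1\}^q$. We call the coordinates of $\omega_l$ the digits of level $l$. Put $t(\omega)=\sum_l\rho^l\omega_l\in H$. If $\omega,\omega'$ first differ at level $l$, then by \eqref{coord}
\begin{equation}\label{sep}
p(t(\omega')-t(\omega))\ge\|t(\omega')-t(\omega)\|_\infty\ge\rho^l/b\ge\rho^{l+1}.
\end{equation}

Let $e=\min\{s,q\}$. For $0\le\nu<sn_j$, let $\omega(j,\nu)$ be digit number $1+(\nu\bmod e)$ of level $\Lambda_j-\lfloor\nu/e\rfloor$. These $sn_j$ digits form \emph{block $j$}. Since $s\sigma<e$, there is $\zeta>0$ such that, for large $J$, block $j$ lies in the levels between $\zeta\Lambda_j$ and $\Lambda_j$, and $\zeta\Lambda_j>\max\{j,\Lambda_{j-1}\}$. For $1\le i\le s$ define
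\[
\varphi_{j,i}(\omega)=-R_j+u_j\sum_{a=0}^{n_j-1}b^a\,\omega(j,sa+i-1).
\]
The digit with weight $b^a$ has level at most $\Lambda_j-a$. Hence, if $\omega,\omega'$ first differ at level $l$,
\begin{equation}\label{phi}
|\varphi_{j,i}(\omega)-\varphi_{j,i}(\omega')|\le\tfrac12\rho^{l+1}.
\end{equation}
Indeed, the difference vanishes for $l>\Lambda_j$ and is at most $u_jb^{\Lambda_j-l+1}$ otherwise.

Fix a continuous injection $c:\Omega\to\RR$ such that, if $\omega,\omega'$ first differ at level $l$,
\begin{equation}\label{thin}
|c(\omega)-c(\omega')|\le\tfrac12u_l\le\tfrac12\rho^{l+1}.
\end{equation}
For instance, take $c(\omega)=\sum_lc_l\iota(\omega_l)$, where $\iota$ numbers the elements of $\{0,\dots,b-1\}^q$ and $c_l>0$ decreases fast enough. Let $I=\{0\}\cup\{ir_j: j\ge1,\ 1\le i\le s\}$ and $X_0=c(\Omega)\times I$. On this compact set define
\[
f(c(\omega),0)=t(\omega),\qquad f(c(\omega),ir_j)=t(\omega)+\varphi_{j,i}(\omega)k^0 .
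\]
This function is continuous because $|\varphi_{j,i}|\le R_j\to0$. Outside $X_0$ put $f=Kk^0$, where $f(x)+2k^0\le_CKk^0$ for all $x\in X_0$. Each level set is $\RR^2$ or a closed subset of $X_0$, so $f$ is $C$-lsc.

\emph{Step 3: exceptional points.} Let $g$ be as in the statement and $h=f+gk^0$. The infimum of $p(h(\cdot)-t(\omega))$ can be computed on $\{c(\omega)\}\times I$. Indeed, points outside $X_0$ can be ignored by the choice of $K$. By \eqref{sep}, \eqref{phi} and \eqref{thin}, replacing $(c(\omega'),z)$ by $(c(\omega),z)$ does not increase the function.

Put
\[
\Delta_{j,i}(\omega)=g(c(\omega),ir_j)-g(c(\omega),0),
\]
so that $|\Delta_{j,i}|\le R_j/2$. Let $\omega^j$ be obtained from $\omega$ by setting all digits of level at least $j$ equal to $0$. By \eqref{thin}, $|\Delta_{j,i}(\omega)-\Delta_{j,i}(\omega^j)|\le u_j$.

As its digits vary, $\varphi_{j,i}$ takes each value in $(-R_j+u_j\mathbb Z)\cap[-R_j,R_j)$ exactly once. Also $\omega^j$ does not involve block $j$ or any later block. By \eqref{par}, given $\omega^j$ there is thus exactly one choice of block $j$ for which
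\[
u_j\le\varphi_{j,i}(\omega)+\Delta_{j,i}(\omega^j)<2u_j\qquad(1\le i\le s).
\]
Choose the digits outside the blocks freely, and fill the blocks successively by this rule. Call the resulting sequences \emph{adapted}. They satisfy
\[
0\le\varphi_{j,i}(\omega)+\Delta_{j,i}(\omega)\le3u_j\qquad\text{for all }i,j.
\]
By the first inequality, $(c(\omega),0)$ minimizes $p(h(\cdot)-t(\omega))$, so $y_\omega=h(c(\omega),0)\in\Fr(h)$. By the second, $L_h(y_\omega+3u_jk^0)$ contains the points $(c(\omega),ir_j)$, $0\le i\le s$. Their mutual distances are at least $r_j>(3u_j)^\beta$. Hence $y_\omega\in E_{s,\beta}(h)$.

\emph{Step 4: their dimension.} The projection onto $H$ along $k^0$ maps $y_\omega$ to $t(\omega)$. It suffices to bound from below the dimension of $\{t(\omega):\omega\text{ adapted}\}$.

Let $P(l)$ be the number of block digits of level at most $l$. Then $P(\Lambda_j)=(s\sigma+o(1))\Lambda_j$, and $P$ is constant between blocks. If level $l$ meets block $j$, then
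\[
P(l)=P(\Lambda_j)-e(\Lambda_j-l)\le s\sigma l+o(\Lambda_j),\qquad l\ge\zeta\Lambda_j .
\]
So $P(l)\le(s\sigma+o(1))l$ as $l\to\infty$.

Choose the free digits independently and uniformly, and consider the law of $t(\omega)$. If $\rho^{l+2}\le\diam U<\rho^{l+1}$ in the maximum norm, then by \eqref{sep} all $\omega$ with $t(\omega)\in U$ agree up to level $l$. The mass of $U$ is therefore at most
\[
b^{-(ql-P(l))}\le\rho^{(\chi(q-s\sigma)-o(1))l},
\]
which is at most $(\diam U)^\gamma$ for large $l$. The mass distribution principle completes the proof.
\end{proof}

\section{Genericity of well-posedness without convexity}\label{gen}

\subsection{Lipschitz and smooth perturbations}
The first two conclusions of Corollary \ref{cor} hold for most perturbations in the sense of Baire category.

\begin{theorem}\label{generic}
Let $\dim Y=m$, let $f$ be admissible, and let $\PP$ be as in {\rm(L)} or {\rm(S)}. For all $g$ in a dense $G_\delta$ subset of $\PP$, the function $h=f+gk^0$ satisfies parts 1 and 2 of Corollary \ref{cor}. Moreover, $\diam_mL_h(y+uk^0)\to0$ as $u\downarrow0$, uniformly for $y$ in bounded subsets of $\Fr(h)$.
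\end{theorem}

\begin{proof}
With the notation of the proof of Theorem \ref{main}, let
\[
S_{s,n}(g)=\{t\in H:\ |t|\le n,\ \diam_sA_g(t,u)\ge1/n\text{ for all }u>0\}.
\]
These sets increase with $n$. By \eqref{incl}, $\{(g,t):t\in S_{s,n}(g)\}$ is closed. Hence $S_{s,n}(g)$ is compact, and an open set containing it also contains $S_{s,n}(g')$ for $g'$ near $g$. So each of the following countably many conditions on $g$ is open:
\begin{itemize}
\item[(a)] $S_{m,n}(g)=\emptyset$;
\item[(b)] $S_{s,n}(g)$ is covered by finitely many open balls with radii $\rho_i$ such that $\sum\rho_i^\gamma<1/n$, where $1\le s<m$ and $\gamma>m-1-s$ is rational.
\end{itemize}
The set $S_{s,n}(g)$ corresponds to a subset of $E_{s,\beta}(f+gk^0)$ for every $\beta>0$. Applying Theorem \ref{main} to $f+g_0k^0$, with arbitrary $g_0\in\PP$, shows that each condition holds on a dense set.

Let $g$ satisfy all the conditions. Condition (a), \eqref{incl} and compactness give the uniform convergence, so Proposition \ref{basic} applies. The frontier points with more than $s$ solutions correspond to points of $\bigcup_nS_{s,n}(g)$. By (b), this union has dimension at most $m-1-s$.
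\end{proof}

\subsection{Continuous perturbations}
For continuous objectives, the obstruction in Example \ref{ex} disappears if the perturbation is only required to be uniformly small. Here $Y$ may have any dimension. Let $C_b(X)$ be the space of bounded continuous real functions with the supremum norm.

\begin{theorem}\label{cont}
The following statements about the complete metric space $X$ are equivalent.
\begin{itemize}
\item[1.] $X$ is separable.
\item[2.] For all $Y$, $C$, $k^0$ and every continuous $f:X\to Y$ with $f(X)+C\ne Y$, there is a dense $G_\delta$ set of $g\in C_b(X)$ for which $h=f+gk^0$ has these properties: $\WEff(X,h)=\Eff(X,h)$, the domination property holds, and $(X,h)$ is DH-wp at every efficient point.
\end{itemize}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Fix concentric balls $B=B(z_0,r)$ and $U=B(z_0,2r)$. Let $\mathcal O(z_0,r)$ be the set of $g$ for which there is $c>0$ such that, with $h=f+gk^0$,
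\begin{equation}\label{loc}
x\in B,\ \ v_h(h(x))\ge-c\quad\Longrightarrow\quad L_h(h(x)+ck^0)\subseteq U .
\end{equation}
If $\|g'-g\|_\infty\le c/4$, then $g'$ satisfies \eqref{loc} with $c/2$. So $\mathcal O(z_0,r)$ is open.

To prove density it suffices to approximate $0$, since any given perturbation can be absorbed in $f$. We may assume $U\ne X$. The function
\[
w(y)=\inf_{x\notin U}p(f(x)-y)
\]
is finite and $1$-Lipschitz for $|\cdot|$, and $w(y-\lambda k^0)=w(y)+\lambda$. Let $\delta>0$ and $c=\delta/10$. Let $\mathcal N\subseteq B$ be a maximal set such that $|f(z)-f(z')|\ge\delta$ for distinct $z,z'\in\mathcal N$. For $z\in\mathcal N$ choose $a_z\in\{2\delta,4\delta\}$ so that $y_z=f(z)-a_zk^0$ satisfies $|w(y_z)|\ge\delta$.

By continuity of $f$, every point has a neighbourhood meeting at most one of the open sets $V_z=\{x\in U:|f(x)-f(z)|<c\}$. Choose continuous $b_z:X\to[0,1]$ with $b_z(z)=1$ and $b_z=0$ outside $V_z$. Then $g=-\sum_za_zb_z$ is continuous, $\|g\|_\infty\le4\delta$, and $h(z)=y_z$.

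Let $x\in B$ with $v_h(h(x))\ge-c$. If $x$ were in no $V_z$, we could take $z\in\mathcal N$ with $|f(x)-f(z)|<\delta$ and get $p(h(z)-h(x))<-\delta$, which is impossible. So $x\in V_z$ for some $z$, and
\[
h(x)=y_z+(f(x)-f(z))+\lambda k^0,\qquad\lambda=a_z(1-b_z(x))\ge0 .
\]
From $-c\le p(y_z-h(x))\le c-\lambda$ we obtain $\lambda\le2c$. Thus $|h(x)-y_z|\le3c$ and $|w(h(x))|\ge7c$. Since $h=f$ outside $U$, we also have $w(h(x))\ge v_h(h(x))\ge-c$. Therefore $w(h(x))\ge7c$, which gives \eqref{loc}.

Now let $X_1$ be a countable dense subset of $X$. For $z\in X_1$ and $n\ge1$, let $\mathcal O'(z,n)$ be the set of $g$ such that, for some $u>0$, the $u$-minimizers of $p(f(\cdot)-f(z))+g$ have diameter less than $1/n$. This set is open. As in \cite{dgz}, it is dense: subtract a small bump of small support centred at an almost minimizer.

Let $g$ belong to all the sets $\mathcal O(z,1/n)$ and $\mathcal O'(z,n)$ with $z\in X_1$. If $x$ is weakly efficient for $h$, then $v_h(h(x))=0$, and \eqref{loc} gives $\diam L_h(h(x)+uk^0)\to0$. So $x$ is efficient and the problem is DH-wp at $x$. If $x$ is not weakly efficient, then by continuity $h(z)\le_Ch(x)$ for some $z\in X_1$. By completeness and the choice of $g$, the function $p(h(\cdot)-h(z))$ has a minimizer $\bar x$. This point is weakly efficient, hence efficient, and $h(\bar x)\le_Ch(z)\le_Ch(x)$.

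$2\Rightarrow1$. If $X$ is not separable, there are $r>0$ and points $z_\alpha$, $\alpha<\omega_1$, at mutual distances at least $3r$. Let $Y=\ell_\infty(\omega_1)$ with its usual cone and $k^0=\mathbf 1$. Put
\[
f(x)=-\big(1-d(x,z_\alpha)/r\big)\mathbf 1_{[0,\alpha]}\quad\text{for }x\in B(z_\alpha,r),
\]
and $f=0$ elsewhere. Let $\|g\|_\infty\le\frac14$, and suppose that $h=f+gk^0$ has the domination property.

If $h(x)\le_Ch(z_\alpha)$, then the $\alpha$-th coordinate of $f(x)$ is negative, so $x$ lies in a ball with index at least $\alpha$. Hence $B(z_\alpha,r)$ contains an efficient point $x_\alpha$ for uncountably many $\alpha$. The vector $h(x_\alpha)$ equals a constant $a_\alpha$ on $[0,\alpha]$ and a constant $a'_\alpha\ge a_\alpha$ beyond $\alpha$.

Since $\RR^2$ has a countable base, there is $\alpha$ such that every neighbourhood of $(a_\alpha,a_\alpha')$ contains $(a_\nu,a'_\nu)$ for uncountably many $\nu$. So for every $u>0$ there is $\nu>\alpha$ with $h(x_\nu)\le_Ch(x_\alpha)+uk^0$. As $d(x_\nu,x_\alpha)\ge r$, the problem is not DH-wp at $x_\alpha$. Thus statement 2 fails.
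\end{proof}

\end{document}
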